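\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bb{\mathbf{b}}
\def\bc{\mathbf{c}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\M{\mathbf{M}}
\def\I{\mathbf{I}}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\one{\mathbf{1}}
\def\btheta{\bm{\theta}}
\def\tO{\widetilde{\mathcal{O}}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\Pob{\Phi_{\mathrm{ob}}}
\def\Pad{\Phi_{\mathrm{ad}}}

\title{Contextual Bandits with Approximate Linear Features:\\ The Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reducing high-dimensional contexts to $m$ features makes the payoffs of a linear bandit only approximately linear. If the approximation error is $\epsilon$, the guarantee of the \texttt{CBRAP} algorithm over $T$ rounds is $\tO(m\sqrt T+\epsilon\sqrt m\,T)$. In this paper we determine the best possible guarantee for $K$ arms, up to logarithmic factors, for all $m$, $K$, $T$ and $\epsilon$. Let $Q=(\epsilon^2mK)^{1/4}T^{3/4}$. For contexts fixed in advance, the minimax regret is $\sqrt{mT}+\min\{\epsilon\sqrt m\,T,\ \epsilon T+Q\}$. For adaptively chosen contexts, it is $\min\{m^{3/4}\sqrt T+\epsilon\sqrt m\,T,\ K^{1/4}\sqrt{mT}+\epsilon T+Q\}$. Both rates are capped at $T$, and both improve on the best earlier bounds by factors as large as $m^{1/4}$. The algorithm that attains them takes exponential time. For fixed contexts, a polynomial-time variant has regret $\tO(\sqrt{mT}+\epsilon T\sqrt{\min\{K,m\}})$ without knowing $\epsilon$.
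\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and sees only the payoff of its choice. In contextual bandits with linear payoffs, every arm comes with a context vector, and the mean payoff is an unknown linear function of that vector \citep{abe1999,auer2002,chu2011,abbasi2011}. The standard algorithms lose both speed and accuracy as the dimension grows.

A natural remedy is to work with a small number $m$ of features. The \texttt{CBRAP} algorithm \citep{yu2017,yu2019} obtains them by random projection and then applies an upper confidence rule. The analysis of \citet{yu2019} treats any feature map for which the mean payoffs are within $\epsilon$ of a linear function, and its main theorem bounds the regret by
\begin{equation}\label{eq:cbrap}
\tO\big(m\sqrt T+\epsilon\sqrt m\,T\big).
\end{equation}
The weak point is the factor $\sqrt m$ on the approximation error. A random projection has $\epsilon$ of order $m^{-1/2}$, and then \eqref{eq:cbrap} is no better than the trivial bound.

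This factor is known to be necessary when there are about as many arms as rounds \citep{lattimore2020}. With fewer arms, it can be removed by running an experts algorithm over all linear policies, but the first term then becomes $\sqrt{mKT}$. To our knowledge, the correct rate between these two bounds has not been determined. We show that it is governed by
\[
Q=(\epsilon^2mK)^{1/4}\,T^{3/4},
\]
and that for oblivious and adaptive environments, respectively, it equals
\begin{align}
\Pob&=\min\big\{T,\ \ \sqrt{mT}+\epsilon\sqrt m\,T,\ \ \sqrt{mT}+\epsilon T+Q\big\},\label{eq:ob}\\
\Pad&=\min\big\{T,\ \ m^{3/4}\sqrt T+\epsilon\sqrt m\,T,\ \ K^{1/4}\sqrt{mT}+\epsilon T+Q\big\},\label{eq:ad}
\end{align}
up to logarithmic factors. In \eqref{eq:ob}, the factor $\sqrt m$ on $\epsilon T$ starts to shrink at $T=K/(\epsilon^2m)$ and has disappeared by $T=mK/\epsilon^2$.

The contributions of this paper are as follows.
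\begin{itemize}
\item We give an algorithm, Contextual Bandits with Audited Repairs (\texttt{CBAR}), that attains \eqref{eq:ob} and \eqref{eq:ad} with high probability (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}).
\item We show that a polynomial-time variant has regret $\tO(\sqrt{mT}+\epsilon T\sqrt{\min\{K,m\}})$ in oblivious environments. It does not need to know $\epsilon$ (Theorem~\ref{thm:fast}).
\item We prove lower bounds that match \eqref{eq:ob} and \eqref{eq:ad} up to one logarithmic factor, with no relation assumed among $m$, $K$, $T$ and $\epsilon$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminary and Related Work}

This section fixes the notation and the model, recalls one fact about random projection, and compares our rates with earlier ones.

\subsection{Notations and Definition of Sub-Gaussian}

Throughout, $m\ge1$, $K,T\ge2$ and $\epsilon\in[0,1]$. We write $[T]=\{1,\dots,T\}$, $(x)_+=\max\{x,0\}$ and $\|\z\|_V=\sqrt{\z^\top V\z}$. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change from line to line, and $\tO$ hides logarithmic factors.

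\begin{definition}
A random variable $\eta$ is $1$-sub-Gaussian if $\E e^{\lambda\eta}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\end{definition}

Such a variable satisfies $\Pr(|\eta|>\sqrt{2x})\le2e^{-x}$. We also use Ville's inequality: a nonnegative supermartingale started at $z_0$ ever exceeds $z$ with probability at most $z_0/z$.

\subsection{Contextual Bandits with Approximately Linear Payoffs}

The environment fixes $\btheta\in\R^m$ with $\|\btheta\|_2\le S$. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item For each $a\in[K]$, the environment chooses a feature vector $\z_{t,a}\in\R^m$ with $\|\z_{t,a}\|_2\le L$ and a mean $\mu_{t,a}\in[-1,1]$, such that $e_{t,a}=\mu_{t,a}-\z_{t,a}^\top\btheta$ satisfies $|e_{t,a}|\le\epsilon$.
\item The learner sees the feature vectors and chooses an arm $a_t$.
\item The learner receives the payoff $\pi_t=\mu_{t,a_t}+\eta_t$.
\end{enumerate}
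We abbreviate $\z_t=\z_{t,a_t}$ and $e_t=e_{t,a_t}$. The regret is
\[
R_T=\sum_{t=1}^T\Big(\max_{a\in[K]}\mu_{t,a}-\mu_{t,a_t}\Big).
\]

An \emph{adaptive} environment may base step 1 on $\btheta$, the past and its own randomness. Its noise $\eta_t$ is $1$-sub-Gaussian conditionally on everything that precedes it. This covers the setting of \citet[Section 4]{yu2019} with $K$ arms, after the payoff and noise scales are normalized to one.

An \emph{oblivious} environment fixes all features and means in advance. Its noise is $\eta_t=\eta_{t,a_t}$, where the vectors $(\eta_{t,a})_{a\in[K]}$ are independent over $t$ and have $1$-sub-Gaussian entries. For payoffs in $[0,1]$ independence is no restriction, since the learner can replace $\pi_t$ by a Bernoulli draw with mean $\pi_t$.

\subsection{Random Projection}

Let $\M\in\R^{m\times n}$ have independent entries that are all $\cN(0,1/m)$ or all uniform on $\{\pm m^{-1/2}\}$. For each fixed $\x\in\R^n$ and $\gamma\in(0,1)$,
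\begin{equation}\label{eq:jl}
\Pr\Big(\big|\|\M\x\|_2^2-\|\x\|_2^2\big|>\gamma\|\x\|_2^2\Big)\le2e^{-m\gamma^2/12}.
\end{equation}
This is the chi-square tail bound in the first case and is due to \citet{achlioptas2003} in the second. If $\x$ and $\x'$ lie in the unit ball and neither of $\x\pm\x'$ suffers the deviation in \eqref{eq:jl}, polarization gives $|\langle\M\x,\M\x'\rangle-\langle\x,\x'\rangle|\le\gamma$.

\subsection{Related Work}

The model above is also known as the misspecified linear contextual bandit. \citet{lattimore2020} obtain \eqref{eq:cbrap} for known $\epsilon$, and \citet{foster2020adapting} do so for unknown $\epsilon$. For oblivious environments, \citet{takemura2021} achieve $\tO(\sqrt{mT}+\epsilon\sqrt m\,T)$. The \texttt{SquareCB} algorithm \citep{foster2020beyond} achieves $\tO(\sqrt{mKT}+\epsilon\sqrt K\,T)$. Running \texttt{EXP4} \citep{auer2002exp} on the greedy policies of a fine net of parameters gives $\tO(\sqrt{mKT})+\mathcal O(\epsilon T)$ in exponential time. Building on \citet{du2020}, \citet{lattimore2020} prove a lower bound of order $\epsilon\sqrt{m/\log K}\,\min\{K,T\}$, which stops growing at $T=K$.

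The case $\epsilon=0$ is understood. The rate is $\sqrt{mT}$ for oblivious environments \citep{auer2002,chu2011}. For adaptive ones, \citet{jin2026} recently showed that it is $\min\{K,m\}^{1/4}\sqrt{mT}$ when $T\ge m^2$. At $\epsilon=0$ our rates reduce to these, with weaker logarithmic factors.

Three examples, each with $T\ge m^2$, show what changes when $\epsilon>0$.
\begin{itemize}
\item Let $K=\sqrt m$ and $\epsilon=m^{1/4}/\sqrt T$. The best of the above bounds is $m^{3/4}\sqrt T$, while $\Pob$ is of order $\sqrt{mT}$. Theorem~\ref{thm:fast} attains this in polynomial time.
\item Let $K=m$ and $\epsilon=\sqrt{m/T}$. The best of the above bounds is $m\sqrt T$, while $\Pob$ and $\Pad$ are of order $m^{3/4}\sqrt T$.
\item Let $K=m^{4/3}$ and $\epsilon=m^{1/3}/\sqrt T$. Approximation error alone and adaptivity alone each cost $m^{3/4}\sqrt T$. Together they cost $m^{5/6}\sqrt T$.
\end{itemize}

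We borrow several tools. Elimination by levels with separate samples is from \citet{auer2002} and \citet{chu2011}. Experts that repair a shared ridge estimate, and the Gaussian planting in our adaptive lower bound, are from \citet{jin2026}, who uses them for exactly linear payoffs. Ignoring small disagreements so as not to amplify model error appears in \citet{amortila2024}. Choosing a forecast at which the bets against it cancel is the principle of defensive forecasting \citep{vovk2005}. Our oblivious lower bound combines the independent phases of \citet{abe1999} with the nearly orthogonal arms of \citet{du2020} and \citet{lattimore2020}.

\section{The \texttt{CBAR} Algorithm}

We first explain the idea of the algorithm and then specify its components.

\subsection{Overview of \texttt{CBAR}}

The approximation error can bias a ridge prediction by about $\epsilon\sqrt m$, which is where the second term of \eqref{eq:cbrap} comes from. However, this bias has a short description. About $\epsilon^2m/\Delta^2$ perceptron-type repairs bring it below $\Delta$ in all rounds where the confidence widths are small. The learner does not know which repairs are needed, so it keeps a weight on every candidate list and tests the candidates in randomly chosen rounds, called audits. It does this separately for each accuracy $\Delta$, and only among arms that survived the coarser accuracies. An audit or a wrong prediction at accuracy $\Delta$ is then charged only $\mathcal O(\Delta)$.

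The inputs are a confidence parameter $\delta\in(0,1)$, an audit rule, and an exploration budget $G$ with
\[
2\Lambda\sqrt{mT}\le G\le T,\qquad\text{where}\quad\Lambda=\log\frac{8KT^2(1+L^2S^2)}{\delta}>4.
\]
There are $J=\lfloor\log_2(T/G)\rfloor$ levels. Level $\ell$ uses
\[
\Delta_\ell=2^{-\ell},\qquad N_\ell=G/\Delta_\ell,\qquad p_\ell=N_\ell/T,\qquad w_\ell^2=m\Lambda/N_\ell .
\]
We drop the index $\ell$ when the level is fixed. Since $\Delta\ge G/T$,
\begin{equation}\label{eq:par}
p\le1,\qquad\Delta\ge1/T,\qquad N\ge G\Delta\ge4m\Lambda^2,\qquad(1+\sqrt{2\Lambda})\,w\le2\sqrt\Lambda\,w\le\Delta .
\end{equation}
Each level keeps its own ridge statistics $V,\bb$ and its own weights $W$. The procedure is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{\texttt{CBAR}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $G$, $\delta$ and an audit rule
\STATE at every level, set $V\leftarrow S^{-2}\I$, $\bb\leftarrow\mathbf 0$ and $W(\sigma)\leftarrow e^{-4\Lambda\|\sigma\|_1}$ for $\sigma\in\cS$
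\FOR{$t=1,\dots,T$}
\STATE observe $\z_{t,a}$ for all $a\in[K]$ and set $A\leftarrow[K]$
\FOR{$\ell=1,\dots,J$, using the variables of level $\ell$}
\IF{some $a\in A$ has $\|\z_{t,a}\|_{V^{-1}}>w$}
\STATE play such an arm, set $V\leftarrow V+\z_t\z_t^\top$ and $\bb\leftarrow\bb+\pi_t\z_t$, and end the round
\ENDIF
\STATE compute the forecast $\hat\mu_t$ by \eqref{eq:forecast} and draw $I_t\sim\mathrm{Bernoulli}(p)$
\IF{$I_t=1$}
\STATE play an arm of $A$ drawn by the audit rule and update $W$ by \eqref{eq:update}
\STATE set $V\leftarrow V+\z_t\z_t^\top$ and $\bb\leftarrow\bb+\pi_t\z_t$, and end the round
\ENDIF
\STATE update $W$ by \eqref{eq:update} with $I_t=0$
\STATE $A\leftarrow\{a\in A:\hat\mu_{t,a}\ge\max_{a'\in A}\hat\mu_{t,a'}-16\Delta\}$
\ENDFOR
\STATE if the round has not ended, play any arm of $A$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix a level. A round that reaches it is \emph{wide} if the test in Step 6 succeeds, and \emph{narrow} otherwise. Let $\Psi$ be the set of rounds that end at this level. Let $A_t$, $V_t$ and $\bb_t$ be the values of $A$, $V$ and $\bb$ when round $t$ arrives there. Vectors of means and predictions are indexed by $A_t$.

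\subsection{Repairs, Forecasts and Audits}

\paragraph{Repairs.} A repair table is an element of $\cS=\{\sigma\in\mathbb Z^{[T]\times[K]}:\|\sigma\|_1\le12m\Lambda\}$. In a narrow round, the table $\sigma$ predicts
\begin{equation}\label{eq:expert}
f^\sigma_{t,a}=\mathrm{clip}_{[-1,1]}\Big(\z_{t,a}^\top V_t^{-1}\Big(\bb_t-\frac{\Delta}{w^2}\sum_{j\le t}\sum_{a'\in[K]}\sigma_{j,a'}\z_{j,a'}\Big)\Big),\qquad a\in A_t .
\end{equation}
In particular, $f^0_t$ is the clipped ridge prediction.

\paragraph{Forecasts.} Let $\phi(\bu)=\frac12(\|\bu\|_\infty-4\Delta)_+^2$ and choose
\begin{equation}\label{eq:forecast}
\hat\mu_t\in\arg\min_{\bu\in[-1,1]^{A_t}}\ \sum_{\sigma\in\cS}W(\sigma)\,\phi(f^\sigma_t-\bu).
\end{equation}
Clipping $\bu$ cannot increase this convex objective, so $\hat\mu_t$ also minimizes it over $\R^{A_t}$. By the sum rule for subdifferentials, we can choose $\psi^\sigma_t\in\partial\phi(f^\sigma_t-\hat\mu_t)$ with
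\begin{equation}\label{eq:balance}
\sum_{\sigma\in\cS}W(\sigma)\,\psi^\sigma_t=\mathbf 0 .
\end{equation}
All choices follow a fixed measurable rule. Put $s^\sigma_t=(\|f^\sigma_t-\hat\mu_t\|_\infty-4\Delta)_+\le2$. Since $\psi^\sigma_t$ is $s^\sigma_t$ times a subgradient of the maximum norm,
\begin{equation}\label{eq:subgrad}
\|\psi^\sigma_t\|_1=s^\sigma_t,\qquad\langle\psi^\sigma_t,f^\sigma_t-\hat\mu_t\rangle=s^\sigma_t(s^\sigma_t+4\Delta).
\end{equation}

\paragraph{Audits.} An audit rule draws $a_t\in A_t$ and forms a vector $\bc\in\R^{A_t}$. We use two rules, each with associated numbers $D$ and $\bar\epsilon$.
\begin{itemize}
\item The \emph{uniform} rule draws $a_t$ uniformly and sets $c_a=|A_t|\one\{a=a_t\}$. Here $D=K$ and $\bar\epsilon=\epsilon$.
\item The \emph{design} rule draws $a_t$ from a distribution for which $\Sigma=\E\z_t\z_t^\top$ has the span of $\{\z_{t,a}:a\in A_t\}$ as its range, and $\z_{t,a}^\top\Sigma^+\z_{t,a}\le m$ for all $a\in A_t$. Such a distribution exists by the theorem of \citet{kiefer1960}. The rule sets $c_a=\z_{t,a}^\top\Sigma^+\z_t$, with $\Sigma^+$ the pseudoinverse. Here $D=m$ and $\bar\epsilon=2\epsilon\sqrt m$.
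\end{itemize}
Let $\bar\mu_t=\E[\bc\,\mu_{t,a_t}]$, where the expectation is over the draw of $a_t$. Both rules satisfy
\begin{equation}\label{eq:audit}
|c_a|\le D,\qquad\E c_a^2\le D,\qquad\|\bar\mu_t-\mu_t\|_\infty\le\bar\epsilon .
\end{equation}
For the uniform rule this is immediate, with $\bar\mu_t=\mu_t$. For the design rule it follows from Cauchy--Schwarz, from $\E c_a^2=\z_{t,a}^\top\Sigma^+\z_{t,a}$, and from $\bar\mu_{t,a}=\z_{t,a}^\top\btheta+\E[c_ae_t]$.

In every narrow round the weights are updated by
\begin{equation}\label{eq:update}
W(\sigma)\leftarrow W(\sigma)\exp\Big(\frac{I_tX^\sigma_t}{30D}-\frac{p\,(s^\sigma_t)^2}{90D}\Big),\qquad X^\sigma_t=\langle\psi^\sigma_t,\ \pi_t\bc-\hat\mu_t\rangle .
\end{equation}
When $I_t=0$, the first term is zero and no payoff is needed.

\section{Theoretical Analysis}

We prove four lemmas about a single level, deduce the upper bounds, and then prove the lower bounds.

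\subsection{Upper Regret Bounds}

Fix a level, and for $t\in\Psi$ let $\omega_t=\|\z_t\|^2_{V_t^{-1}}$. Such a round multiplies $\det V$ by $1+\omega_t$, so
\begin{equation}\label{eq:det}
\sum_{t\in\Psi}\log(1+\omega_t)\le m\log(1+TL^2S^2)\le m\Lambda .
\end{equation}

\begin{lma}\label{lma:count}
With probability at least $1-e^{-\Lambda}$, we have $|\Psi|\le5N$.
\end{lma}

\begin{proof}
A wide round contributes at least $\log(1+w^2)\ge w^2/2$ to \eqref{eq:det}, so there are at most $2N$ wide rounds. The number of audits is dominated by a binomial variable $Z$ with mean $N$. Since $\E e^Z\le e^{2N}$, we have $Z\le2N+\Lambda\le3N$ with probability at least $1-e^{-\Lambda}$.
\end{proof}

\begin{lma}\label{lma:indep}
In an oblivious environment, with probability at least $1-2KTe^{-\Lambda}$, all narrow rounds $t$ and all $a\in A_t$ satisfy
\[
\Big|\z_{t,a}^\top V_t^{-1}\sum_{j\in\Psi,\,j<t}\eta_j\z_j\Big|\le w\sqrt{2\Lambda}.
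\]
\end{lma}

\begin{proof}
Let the level be $\ell$. Draw the learner's random seeds in advance, one for each round and level. Consider a truncated run that executes levels $1,\dots,\ell-1$ in full, and at level $\ell$ only performs the width test, draws $I_t$, selects the arm and updates $V$. The state of a level uses payoffs only from rounds that end at that level or a lower one, and the steps kept at level $\ell$ use neither $\bb$ nor $W$. The truncated run therefore reproduces the narrow rounds, the sets $A_t$ and $\Psi$, the arms played in $\Psi$, and the matrices $V_t$.

This run reads the noise only in the set $\mathcal I$ of rounds that end below level $\ell$, and it decides whether $t\in\mathcal I$ before reading round $t$. Hence, for each fixed set $\mathcal I_0$, the event $\{\mathcal I=\mathcal I_0\}$ and the transcript on that event are functions of the seeds and the noise vectors indexed by $\mathcal I_0$. Given the transcript, the variables $(\eta_j)_{j\in\Psi}$ are thus independent and $1$-sub-Gaussian. Their coefficients in the statement satisfy
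\[
\sum_{j\in\Psi,\,j<t}(\z_{t,a}^\top V_t^{-1}\z_j)^2\le\|\z_{t,a}\|^2_{V_t^{-1}}\le w^2 .
\]
A union bound over $(t,a)$ finishes the proof.
\end{proof}

Call a table $\sigma$ \emph{accurate} if $\|f^\sigma_t-\mu_t\|_\infty\le3\Delta$ in every narrow round. Let $\chi=0$ for oblivious environments and $\chi=1$ for adaptive ones.

\begin{lma}\label{lma:repair}
Suppose $\Delta\ge\epsilon$. With probability at least $1-3KTe^{-\Lambda}$, there is an accurate $\sigma\in\cS$ with
\[
\|\sigma\|_1\le h:=\frac{10m\Lambda\epsilon^2}{\Delta^2}+\chi\,\frac{8m^2\Lambda^3}{G\Delta}.
\]
\end{lma}

\begin{proof}
Let $\xi_t=e_t+\chi\eta_t$. We build $\sigma$ along the run, starting from zero, and track
\[
\y=\sum_{j\in\Psi}\xi_j\z_j-\frac\Delta{w^2}\sum_{j,a}\sigma_{j,a}\z_{j,a},
\]
where both sums contain the terms created so far. At the start of a narrow round $t$, as long as some $a\in A_t$ has $|\z_{t,a}^\top V_t^{-1}\y|>\Delta$, add the sign of $\z_{t,a}^\top V_t^{-1}\y$ to $\sigma_{t,a}$. Each such repair changes the potential $\|\y\|^2_{V^{-1}}$ by at most
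\[
-\frac{2\Delta^2}{w^2}+\frac{\Delta^2}{w^4}\|\z_{t,a}\|^2_{V_t^{-1}}\le-\frac{\Delta^2}{w^2},
\]
so the repairs of the round terminate.

The argument of the clipping in \eqref{eq:expert} equals
\[
\z_{t,a}^\top\btheta-S^{-2}\z_{t,a}^\top V_t^{-1}\btheta+\z_{t,a}^\top V_t^{-1}\y+(1-\chi)\,\z_{t,a}^\top V_t^{-1}\sum_{j\in\Psi,\,j<t}\eta_j\z_j .
\]
The second term is at most $w$ in absolute value, because $V_t\succeq S^{-2}\I$. By \eqref{eq:par}, and by Lemma~\ref{lma:indep} if $\chi=0$,
\begin{equation}\label{eq:decomp}
|f^\sigma_{t,a}-\mu_{t,a}|\le\epsilon+\Delta+|\z_{t,a}^\top V_t^{-1}\y| .
\end{equation}
After the repairs of round $t$ this is at most $3\Delta$, and later repairs do not affect $f^\sigma_t$. So $\sigma$ is accurate.

It remains to count the repairs. For $t\in\Psi$, let $r_t=\z_t^\top V_t^{-1}\y$, evaluated after any repairs of round $t$ and before the new sample is added. By the Sherman--Morrison formula, adding the sample changes the potential by
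\begin{equation}\label{eq:increment}
\xi_t^2-\frac{(\xi_t-r_t)^2}{1+\omega_t}=\frac{\omega_t\xi_t^2+2\xi_tr_t-r_t^2}{1+\omega_t}.
\end{equation}
If $\chi=0$, these changes sum to at most $5N\epsilon^2$ on the event of Lemma~\ref{lma:count}.

If $\chi=1$, use $\xi_t^2\le2\epsilon^2+2\eta_t^2$ and $2e_tr_t\le2\epsilon^2+r_t^2/2$. With $\tilde r_t=r_t/(2+2\omega_t)$, the change \eqref{eq:increment} is at most
\[
2\epsilon^2+2\eta_t^2\log(1+\omega_t)+4\big(\eta_t\tilde r_t-\tilde r_t^2/2\big).
\]
Both $\tilde r_t$ and the event $t\in\Psi$ are determined before $\eta_t$. By the sub-Gaussian tail bound and Ville's inequality, with probability at least $1-(2T+1)e^{-\Lambda}$ we have $\eta_t^2\le2\Lambda$ for all $t$ and $\sum_{t\in\Psi}(\eta_t\tilde r_t-\tilde r_t^2/2)\le\Lambda$. By Lemma~\ref{lma:count} and \eqref{eq:det}, the changes then sum to at most $10N\epsilon^2+4m\Lambda^2+4\Lambda$.

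The potential starts at zero and is nonnegative. In both cases the number of repairs is therefore at most $(w^2/\Delta^2)(10N\epsilon^2+8\chi m\Lambda^2)=h$. Finally, $\Delta\ge\epsilon$ and \eqref{eq:par} give $h\le12m\Lambda$, so $\sigma\in\cS$.
\end{proof}

We say that the level \emph{errs} in a narrow round $t$ if $\|\hat\mu_t-\mu_t\|_\infty>8\Delta$. Let $E$ be the number of such rounds. The next bound has no additive term, so it vanishes when no repair is needed. This matters when $K$ is large.

\begin{lma}\label{lma:forecast}
Suppose $\Delta\ge\bar\epsilon$. With probability at least $1-5e^{-\Lambda}$, every accurate $\sigma\in\cS$ satisfies
\[
E\le\frac{600\,D\Lambda\,\|\sigma\|_1}{p\,\Delta^2}.
\]
\end{lma}

\begin{proof}
\emph{One round.} Fix $\sigma$ and a narrow round, condition on everything before the draw of $I_t$, and drop the indices. Let $\bar X=\langle\psi,\bar\mu-\hat\mu\rangle$ and $Y=\langle\psi,\bc\rangle$. Given an audit, \eqref{eq:subgrad} and \eqref{eq:audit} yield $|Y|\le Ds$ and $\E Y^2\le Ds^2$.

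Let $\lambda=\pm1/(30D)$, so that $|\lambda Y|\le1/15$. The mean of $e^{\lambda X}$ over the noise is at most $e^x$, where
\[
x=\lambda\big(Y\mu_{t,a_t}-\langle\psi,\hat\mu\rangle\big)+\lambda^2Y^2/2,\qquad|x|\le|\lambda|\big(\tfrac{31}{30}|Y|+s\big)\le1 .
\]
We have $e^x\le1+x+x^2$, $\E x\le\lambda\bar X+\frac12\lambda^2Ds^2$ and $\E x^2\le\frac92\lambda^2Ds^2$. Averaging also over $I=I_t$ gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\pm\frac{IX}{30D}\Big)\le1\pm\frac{p\bar X}{30D}+\frac{ps^2}{180D}.
\end{equation}
Moreover $|\bar X|\le(\sqrt D+1)s\le4D$, and $1+y+v\le(1+y)e^{2v}$ whenever $y\ge-1/2$ and $v\ge0$. So the updated weight $W^+(\sigma)$ satisfies
\begin{equation}\label{eq:drift}
\E W^+(\sigma)\le W(\sigma)\Big(1+\frac{p\bar X^\sigma_t}{30D}\Big).
\end{equation}

\emph{Three events.} At most $(2KT)^k$ tables have $\|\sigma\|_1=k$. The nonzero tables therefore have total initial weight at most $4KTe^{-4\Lambda}\le e^{-3\Lambda}$, and all tables together have initial weight at most $2$. We apply Ville's inequality three times.
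\begin{enumerate}
\item[(i)] By \eqref{eq:balance}, $\sum_\sigma W(\sigma)\bar X^\sigma_t=0$. By \eqref{eq:drift}, the total weight is a supermartingale. It stays at most $e^\Lambda$, except with probability $2e^{-\Lambda}$.
\item[(ii)] Likewise $\sum_{\sigma\ne0}W(\sigma)\bar X^\sigma_t=-W(0)\bar X^0_t$. So $\sum_{\sigma\ne0}W(\sigma)$, stopped just before the first narrow round with $\bar X^0_t<0$, is a supermartingale. The stopped process stays at most $e^{-2\Lambda}$, except with probability $e^{-\Lambda}$.
\item[(iii)] By \eqref{eq:mgf} with the minus sign, for each fixed $\sigma$ the exponential of
\[
\sum_t\Big(\frac{p\bar X^\sigma_t-I_tX^\sigma_t}{30D}-\frac{p(s^\sigma_t)^2}{180D}\Big)
\]
is a supermartingale, where the sum is over the narrow rounds so far. Except with total probability $2e^{-\Lambda}$, this sum stays at most $\Lambda+4\Lambda\|\sigma\|_1$ for all $\sigma$. Then, at all times,
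\begin{equation}\label{eq:logW}
\log W(\sigma)\ge-\Lambda-8\Lambda\|\sigma\|_1+\frac p{60D}\sum_t\big(2\bar X^\sigma_t-(s^\sigma_t)^2\big).
\end{equation}
\end{enumerate}

\emph{Conclusion.} Assume these events, and let $\sigma$ be accurate. Then $\|f^\sigma_t-\bar\mu_t\|_\infty\le4\Delta$, so \eqref{eq:subgrad} gives $\bar X^\sigma_t\ge(s^\sigma_t)^2$ in every narrow round. Also $\|\hat\mu_t-\mu_t\|_\infty\le s^\sigma_t+7\Delta$, so the level errs only if $s^\sigma_t>\Delta$.

If $\sigma\ne0$, then (i) and \eqref{eq:logW} give $pE\Delta^2/(60D)\le2\Lambda+8\Lambda\|\sigma\|_1\le10\Lambda\|\sigma\|_1$, as claimed.

If $\sigma=0$, then the process in (ii) is never stopped, and $W(0)\ge e^{-\Lambda}$ at all times by \eqref{eq:logW}. By \eqref{eq:balance} and \eqref{eq:subgrad},
\[
W(0)s^0_t\le\sum_{\sigma'\ne0}W(\sigma')s^{\sigma'}_t\le2e^{-2\Lambda}.
\]
Hence $s^0_t\le2e^{-\Lambda}\le1/T\le\Delta$ in every narrow round, and $E=0$.
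\end{proof}

We can now state the main upper bound. It holds for every $\epsilon$ with the same input $G$.

\begin{thm}\label{thm:main}
With probability at least $1-\delta$, the regret of \texttt{CBAR} satisfies
\[
R_T\le C\Bigg(\Lambda G+\bar\epsilon T+T\min\bigg\{\epsilon\sqrt{m\Lambda}+\chi\frac{m^2\Lambda^3}{G},\ \ \Big(\frac{\Lambda^2mD\epsilon^2}{G}\Big)^{1/3}+\chi\frac{\Lambda^2m\sqrt D}{G}\bigg\}\Bigg).
\]
\end{thm}

\begin{proof}
Suppose a round passes levels $1,\dots,\ell$ and none of them errs. By induction, an optimal arm is still in $A$, since its forecast is within $16\Delta_{\ell'}$ of the largest forecast at each level $\ell'\le\ell$. Every arm of $A$ is then within $32\Delta_\ell$ of optimal. With $\Delta_0=1$, this also holds for $\ell=0$.

Charge each round to the first level at which it ends or at which that level errs. A round charged to level $\ell$ costs at most $64\Delta_\ell$. An uncharged round costs at most $32\Delta_J\le64G/T$. On the events of Lemma~\ref{lma:count},
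\begin{equation}\label{eq:regret}
R_T\le64G+64\sum_{\ell=1}^J\Delta_\ell\big(|\Psi_\ell|+E_\ell\big)\le64G+320JG+64\sum_{\ell=1}^J\Delta_\ell E_\ell .
\end{equation}
Here $J\le\min\{\Lambda,T\}$. The failure probabilities of the lemmas add up to at most $8KTe^{-\Lambda}\le\delta/T$ per level, so we may assume all of their conclusions.

Since $E_\ell\le T$, the levels with $\Delta_\ell\le x$ contribute at most $2xT$ to the last sum, for any $x\ge0$. Those with $\Delta_\ell<\bar\epsilon$ thus contribute at most $2\bar\epsilon T$. For the remaining levels, put $u=10m\Lambda\epsilon^2$ and $v=8\chi m^2\Lambda^3/G$, so that $h_\ell=u/\Delta_\ell^2+v/\Delta_\ell$. We bound their contribution in two ways.

First, if $\Delta_\ell>2(\sqrt u+v)$, then $h_\ell<1$. The accurate table of Lemma~\ref{lma:repair} is then zero, and $E_\ell=0$ by Lemma~\ref{lma:forecast}. The contribution is therefore at most $4(\sqrt u+v)T$.

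Second, let $\kappa=(D\Lambda u/G)^{1/3}+(D\Lambda v/G)^{1/2}$. Since $p_\ell\Delta_\ell=G/T$, the same two lemmas give
\[
\Delta_\ell E_\ell\le\frac{600D\Lambda T}{G}\,h_\ell\le600\,T\Big(\frac{\kappa^3}{\Delta_\ell^2}+\frac{\kappa^2}{\Delta_\ell}\Big).
\]
Over the levels with $\Delta_\ell>\kappa$, this sums to at most $2000\kappa T$. The other levels contribute at most $2\kappa T$. Substituting the smaller of the two bounds into \eqref{eq:regret} proves the theorem.
\end{proof}

\begin{cor}\label{cor:rates}
For a choice of $G$ and of the audit rule that depends on $\epsilon$ and $\chi$, with probability at least $1-\delta$ we have $R_T\le C\Lambda^2\Pob$ in oblivious environments and $R_T\le C\Lambda^2\Pad$ in adaptive environments.
\end{cor}

\begin{proof}
Always $R_T\le2T$. For each of the other entries of \eqref{eq:ob} and \eqref{eq:ad}, we take $G=2\Lambda G_0$ as follows. If this exceeds $T$, arbitrary play already has $R_T\le4\Lambda G_0$, which suffices.

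With the uniform rule and $\chi=0$, the choice $G_0=\sqrt{mT}$ gives the second entry of \eqref{eq:ob}. The choice $G_0=\sqrt{mT}+Q$ gives the third, because $T^3mK\epsilon^2=Q^4$ and hence $T(mK\epsilon^2/G_0)^{1/3}\le Q$.

With the uniform rule and $\chi=1$, take $G_0=K^{1/4}\sqrt{mT}+Q$. Then also $Tm\sqrt K/G_0\le K^{1/4}\sqrt{mT}$, which gives the third entry of \eqref{eq:ad}.

With the design rule, take $G_0=m^{3/4}\sqrt T$. Then $Tm^{3/2}/G_0=G_0$ and
\[
T(m^2\epsilon^2/G_0)^{1/3}=\big((\epsilon\sqrt m\,T)^2\,m^{1/4}\sqrt T\big)^{1/3}\le\epsilon\sqrt m\,T+G_0 .
\]
This gives the second entry of \eqref{eq:ad}.
\end{proof}

For comparison with \texttt{CBRAP}, we record the special case of random projection, in which \eqref{eq:cbrap} is at least of order $T$ for every $m$.

\begin{cor}\label{cor:rp}
Let the contexts $\x_{t,a}$ and the parameter $\btheta_*$ be fixed vectors in the unit ball of $\R^n$. Let $\mu_{t,a}=\x_{t,a}^\top\btheta_*$, with noise as in an oblivious environment. With probability at least $1-2\delta$, tuned \texttt{CBAR} on the features $\M\x_{t,a}$ has regret $\tO(\sqrt{mT}+T/\sqrt m+K^{1/4}T^{3/4})$.
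\end{cor}

\begin{proof}
Let $\gamma=\sqrt{12\log(8KT/\delta)/m}$. The claim is trivial if $\gamma\ge1$. Otherwise apply \eqref{eq:jl} to the at most $4KT$ vectors $\btheta_*$, $\x_{t,a}$ and $\x_{t,a}\pm\btheta_*$. With probability at least $1-\delta$ over $\M$, the projected problem is oblivious with $\btheta=\M\btheta_*$, $\epsilon=\gamma$ and $L=S=\sqrt2$. Now apply Corollary~\ref{cor:rates}.
\end{proof}

The set $\cS$ is exponentially large. However, the audits are useful even without repairs, because their samples enter the ridge estimate.

\begin{thm}\label{thm:fast}
Run Algorithm~\ref{alg} with the uniform rule, $G=2\Lambda\sqrt{mT}$, no weights, and $\hat\mu_t=f^0_t$. (If $G>T$, play arbitrarily.) This variant does not use $\epsilon$ and takes $\mathcal O(Km^2\log T)$ arithmetic operations per round. In an oblivious environment, with probability at least $1-\delta$,
\[
R_T\le C\Big(\Lambda^2\sqrt{mT}+\epsilon T\sqrt{\min\{K,\,m\Lambda\}}\Big).
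\]
\end{thm}

\begin{proof}
The running time follows by maintaining each $V^{-1}$ with rank-one updates. Assume $G\le T$. Lemmas~\ref{lma:count} and~\ref{lma:indep} and inequality \eqref{eq:regret} do not depend on how the forecast is formed, and we assume their conclusions.

Fix a level with $\Delta\ge\epsilon$. Define $\y$ as in Lemma~\ref{lma:repair}, with $\chi=0$ and no repairs. Summing \eqref{eq:increment} shows that, at all times,
\begin{equation}\label{eq:ridge}
\|\y\|^2_{V^{-1}}+\sum_{j\in\Psi\text{ so far}}\frac{(e_j-r_j)^2}{1+\omega_j}\le5N\epsilon^2 .
\end{equation}
In a narrow round, call $a\in A_t$ biased if $|\z_{t,a}^\top V_t^{-1}\y|>6\Delta$. By \eqref{eq:decomp}, the level errs only if some arm is biased. By \eqref{eq:ridge}, a biased arm forces $36\Delta^2\le5w^2N\epsilon^2=5m\Lambda\epsilon^2$. So $E=0$ unless $\Delta\le\epsilon\sqrt{m\Lambda}$, and in that case $\Lambda\le N\epsilon^2/\Delta^2$ by \eqref{eq:par}.

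Let $Z$ be the number of audits that play a biased arm. Each adds at least $25\Delta^2/2$ to the sum in \eqref{eq:ridge}, so $Z\le N\epsilon^2/\Delta^2$. Let $E'\ge E$ be the number of narrow rounds with a biased arm. In each of them, $Z$ increases with conditional probability at least $p/K$. Since $1-1/e\ge1/2$, the process $\exp(pE'/(2K)-Z)$ is a supermartingale. Hence $pE'/(2K)\le Z+\Lambda$, except with probability $e^{-\Lambda}$. Altogether,
\[
E\le4KT\epsilon^2/\Delta^2 .
\]
Splitting the levels at $\Delta=\epsilon\sqrt K$ gives $\sum_\ell\Delta_\ell E_\ell\le10\epsilon\sqrt K\,T$. Splitting them at $\Delta=\epsilon\sqrt{m\Lambda}$ gives $\sum_\ell\Delta_\ell E_\ell\le2\epsilon\sqrt{m\Lambda}\,T$. The total failure probability is at most $\delta$, and \eqref{eq:regret} completes the proof.
\end{proof}

\subsection{Lower Regret Bounds}

All instances below have independent $\cN(0,1)$ noise. We start from a standard testing bound.

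\begin{lma}\label{lma:test}
Let $k\ge2$, and let $i$ be uniform on $[k]$. Suppose that pulling $a\in[k]$ returns a sample from $\cN(\beta_a+\Delta H_{a,i},1)$, where $\beta$ and $H$ are fixed and $\frac1k\sum_iH_{a,i}^2\le1/k'$ for every $a$. Then any guess made after at most $k'/(4\Delta^2)$ adaptive pulls equals $i$ with probability at most $3/4$.
\end{lma}

\begin{proof}
Let $\mathbb P_i$ be the law of the interaction given $i$, and let $\mathbb P_0$ be its law when the means are $\beta_a$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\Delta^2}2\E_0\sum_tH_{a_t,i}^2$. The average over $i$ is at most $1/8$. By the inequalities of Pinsker and Jensen, the guess succeeds with probability at most $1/k+\sqrt{1/16}\le3/4$.
\end{proof}

We split $[T]$ into $F$ consecutive phases of at most $\lceil T/F\rceil$ rounds each, and discard empty phases. Each phase has fixed arms and its own hidden label $i$. An action is preceded by at most $T/F$ pulls in its phase, so the limit on pulls in Lemma~\ref{lma:test} is met whenever
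\begin{equation}\label{eq:phases}
4T\Delta^2\le Fk' .
\end{equation}

\begin{thm}\label{thm:lower}
Let $LS\ge\sqrt m$. For every learner, even one that knows $\epsilon$, there is an oblivious environment with $\E R_T\ge\Pob/(C\sqrt{\log K})$, and an adaptive environment with $\E R_T\ge\Pad/(C\log(KT))$.
\end{thm}

\begin{proof}
Features and parameter can be rescaled reciprocally, so it suffices that the product of their norm bounds is at most $\sqrt m$.

\medskip\noindent\emph{Oblivious environments.} We give three constructions. In each, the labels of the phases are independent and uniform, $H$ is the identity, $k'=k$, and \eqref{eq:phases} holds. Lemma~\ref{lma:test} then gives $\E R_T\ge T\Delta/4$ on average over the labels, and hence for some fixed labels.

(a) Take $F=m$, $k=2$ and $\Delta=\frac12\min\{1,\sqrt{m/T}\}$. In phase $j$, arm 1 has the $j$th coordinate vector as its feature, arm 2 has its negative, and all other arms are copies of arm 2. Let $\theta_j=\pm\Delta/2$ according to the label, with exactly linear means. The regret is at least $\min\{T,\sqrt{mT}\}/8$.

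(b) Take $F=T$, $k=K$, $\Delta=\epsilon/2$, zero features, and means $\Delta\one\{a=i\}$. The regret is at least $\epsilon T/8$.

(c) Take $k=K$ and
\[
\Delta=\frac14\min\Big\{1,\ \epsilon\sqrt{\frac m{\log K}},\ \Big(\frac{\epsilon^2mK}{T\log K}\Big)^{1/4}\Big\}.
\]
If $\Delta\le\epsilon$, then (b) already gives regret $T\Delta/8$. Otherwise let $\gamma=\epsilon/\Delta<1$ and $d=\lceil4\gamma^{-2}\log K\rceil\le6\gamma^{-2}\log K\le m$. There are unit vectors $\bv_1,\dots,\bv_K\in\R^d$ with $|\bv_a^\top\bv_{a'}|\le\gamma$ for $a\ne a'$. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors violates this with probability at most $2e^{-d\gamma^2/2}\le2/K^2$.

Take $F=\lfloor m/d\rfloor\ge m\epsilon^2/(12\Delta^2\log K)$, so that \eqref{eq:phases} holds. Give each phase its own block of $d$ coordinates. On the block of a phase with label $i$, arm $a$ has feature $\bv_a$ and $\btheta$ equals $\Delta\bv_i$. The means $\Delta\one\{a=i\}$ are within $\Delta\gamma=\epsilon$ of the linear ones, and $\|\btheta\|_2\le\sqrt m$. In either case, the regret is at least $\min\{T,\epsilon\sqrt m\,T,Q\}/(C\sqrt{\log K})$.

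The largest of the bounds (a), (b) and (c) proves the first claim.

\medskip\noindent\emph{Adaptive environments: reduction to two quantities.} Define
\[
\Phi_1=\min\big\{T,\ \min\{K,m\}^{1/4}\sqrt{mT}\big\},\qquad\Phi_2=\min\big\{T,\ m\sqrt T,\ K^{1/4}\sqrt{mT},\ \epsilon\sqrt m\,T\big\}.
\]
We claim that $\Pad\le C(\Pob+\Phi_1+\Phi_2)$. Write $x_1=m^{3/4}\sqrt T$, $x_2=\epsilon\sqrt m\,T$, $y_1=K^{1/4}\sqrt{mT}$ and $y_2=\epsilon T+Q$. If $\epsilon\ge\sqrt{m/T}$, then $x_1\le x_2$ and $y_1\le y_2$, so $\Pad\le2\Pob$. Otherwise $x_2\le m\sqrt T$, and we use
\[
\Pad\le\sum_{j,j'\in\{1,2\}}\min\{T,x_j,y_{j'}\}.
\]
The terms $(1,1)$, $(2,1)$ and $(2,2)$ are at most $\Phi_1$, $\Phi_2$ and $\Pob$, respectively. If $K\ge m$, the term $(1,2)$ is at most $\Phi_1$. If $K<m$, it is at most $2\Pob$, because $Q=(\epsilon\sqrt K\,T\cdot\sqrt{mT})^{1/2}\le x_2+\sqrt{mT}$ and so $y_2\le2\min\{x_2,y_2\}+\sqrt{mT}$. This proves the claim.

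We treat $\Phi_1$ and $\Phi_2$ by two versions of one construction. Version 1 has exactly linear means and follows \citet{jin2026}. We include it to cover all $T$. Version 2 uses the approximation error to cancel the overlaps between arms, which keeps the problem hard when $K>m$. Set
\[
\Gamma=\log(64K^2T),\qquad\gamma=\sqrt{96\Gamma/m},\qquad\tau=\tfrac14\sqrt{m/T},
\]
and let
\begin{align*}
\text{Version 1:}&\quad k'=(2/K+\gamma^2)^{-1},&\Delta&=\tfrac1{16}\min\big\{1,\ m/\sqrt T,\ (k')^{1/4}\sqrt{m/T}\big\};\\
\text{Version 2:}&\quad k'=K,&\Delta&=\tfrac1{16}\min\big\{1,\ m/\sqrt T,\ (k')^{1/4}\sqrt{m/T},\ \epsilon/\gamma\big\}.
\end{align*}
In Version $j$ we have $T\Delta\ge\Phi_j/(C\sqrt\Gamma)$. It therefore suffices to force regret $T\Delta/(C\sqrt\Gamma)$. If $\gamma>1/4$ or $\Delta<16\tau\sqrt\Gamma$, then $\Delta\le C\sqrt\Gamma\min\{1,\sqrt{m/T}\}$, and (a) does this. So assume $\gamma\le1/4$ and $\Delta\ge16\tau\sqrt\Gamma$. Put
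\[
d=\lfloor m/4\rfloor\ge m/8,\qquad F=\big\lfloor m\tau^2/(16\Delta^2)\big\rfloor\ge1 .
\]
Then $\Delta^2\le d\tau^2/2$. Also $F\ge m^2/(512T\Delta^2)$, so \eqref{eq:phases} holds.

\medskip\noindent\emph{Construction.} We ignore the bounds on $\btheta$ and on the means for now, and restore them at the end. Draw $\btheta\sim\cN(\mathbf 0,4\tau^2\I)$. The \emph{record} consists of the labels, the vectors $\bv_a$ defined below, the actions and the payoffs of all completed phases. We maintain the invariant that, given the record, $\btheta\sim\cN(\hat\btheta,P^{-1})$ with $\operatorname{tr}P\le m/(2\tau^2)$.

By the invariant, at least $m/2$ eigenvalues of $P$ are at most $\tau^{-2}$. Since $d\le m/2-1$, there is $U\in\R^{m\times d}$ with orthonormal columns such that $U^\top\hat\btheta=\mathbf 0$ and $U^\top P^{-1}U\succeq\tau^2\I$. Let $B=\tau U(U^\top P^{-1}U)^{-1/2}$. Then $B$ has operator norm at most one, and $\bg=B^\top\btheta$ has law $\cN(\mathbf 0,\tau^2\I)$ given the record.

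To start a phase, draw $i$ uniformly from $[K]$, draw $\bv_a\sim\cN(\mathbf 0,\I/d)$ independently for $a\ne i$, and set
\[
\bv_i=\frac{\Delta}{d\tau^2}\,\bg+\bm\zeta,\qquad\bm\zeta\sim\cN\Big(\mathbf 0,\Big(\frac1d-\frac{\Delta^2}{d^2\tau^2}\Big)\I\Big),
\]
with $\bm\zeta$ drawn afresh. Let $\bg'=\bg-\Delta\bv_i$. Given the record and $i$, the pair $(\bv_i,\bg')$ is centered Gaussian, with covariances $\I/d$ and $(\tau^2-\Delta^2/d)\I$ and zero cross-covariance. Consequently, given the record, the variables $i,\bv_1,\dots,\bv_K,\bg'$ are independent.

Halt the construction unless
\begin{equation}\label{eq:gram}
|\bv_a^\top\bv_{a'}-\one\{a=a'\}|\le\gamma\qquad\text{for all }a,a'\in[K].
\end{equation}
If \eqref{eq:gram} holds, use throughout the phase the features and means
\[
\z_a=B\bv_a,\qquad\mu_a=\bv_a^\top\bg'+\Delta H_{a,i},
\]
where $H_{a,i}=\bv_a^\top\bv_i$ in Version 1 and $H_{a,i}=\one\{a=i\}$ in Version 2. We have $\|\z_a\|_2^2\le2$ and
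\[
\mu_a-\z_a^\top\btheta=\Delta\big(H_{a,i}-\bv_a^\top\bv_i\big).
\]
This offset is zero in Version 1, and at most $\Delta\gamma\le\epsilon$ in absolute value in Version 2.

The offset is a function of the new record. Each payoff is therefore a linear Gaussian observation of $\btheta$, and it adds at most $2$ to $\operatorname{tr}P$. The vector $\bv_i$ is also a linear Gaussian observation, with noise variance at least $1/(2d)$ per coordinate. It adds at most $2d\,(\Delta/(d\tau^2))^2\operatorname{tr}(BB^\top)\le2\Delta^2/\tau^4$. Thus the posterior remains Gaussian, and
\[
\operatorname{tr}P\le\frac m{4\tau^2}+2T+\frac{2F\Delta^2}{\tau^4}\le\frac m{4\tau^2}+\frac m{8\tau^2}+\frac m{8\tau^2},
\]
which proves the invariant.

\medskip\noindent\emph{Regret.} Let $\mathcal G$ be the event that $\|\btheta\|_2^2\le m/2$ and that every phase satisfies both \eqref{eq:gram} and $\max_a|\bv_a^\top\bg'|\le\Delta/8$. There are at most $T$ phases, and each of the three requirements fails with probability at most $1/32$:
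\begin{itemize}
\item For the first, use Markov's inequality and $\E\|\btheta\|_2^2=4\tau^2m\le m/64$.
\item For the second, apply \eqref{eq:jl} to the $d\times K$ matrix with columns $\bv_a$, at the $K^2$ vectors given by the coordinate vectors and their pairwise sums and differences. Since $d\gamma^2/12\ge\Gamma$, the total probability is at most $2K^2Te^{-\Gamma}$.
\item For the third, condition on vectors satisfying \eqref{eq:gram}. Then $\bv_a^\top\bg'$ is centered Gaussian with variance at most $2\tau^2$, so the total probability is at most $2KTe^{-\Delta^2/(256\tau^2)}\le2KTe^{-\Gamma}$.
\end{itemize}
On $\mathcal G$, all means lie in $[-1,1]$, and arm $i$ beats every other arm by at least $\Delta(1-2\gamma)-\Delta/4\ge\Delta/4$.

In a phase that is played, condition on the earlier record, the vectors $\bv_a$ and $\bg'$. The label is still uniform, and $\frac1K\sum_iH_{a,i}^2\le1/k'$ in both versions. By Lemma~\ref{lma:test}, each round $t$ is played with $a_t=i$ with probability at most $3/4$. Hence $\Pr(\mathcal G,\ a_t\ne i)\ge1/4-3/32\ge1/8$.

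Finally, we turn the construction into a valid environment. If $\|\btheta\|_2^2>m/2$, use the zero parameter, zero features and zero means throughout. Otherwise follow the construction until the first phase that violates a requirement of $\mathcal G$, and use zero features and means from then on. The environment can check this at the start of the phase. Nothing changes on $\mathcal G$, and the regret of a round is never negative. Therefore $\E R_T\ge T\Delta/32$.
\end{proof}

Corollary~\ref{cor:rates} with $\delta=1/T$ also bounds the expected regret. Together with Theorem~\ref{thm:lower}, it shows that for $LS\ge\sqrt m$ the minimax expected regrets are $\Pob$ and $\Pad$, up to factors polylogarithmic in $K$, $T$ and $LS$.

\section{Discussions}

Corollary~\ref{cor:rates} uses $\epsilon$ to choose $G$, and no learner attains $\Pob$ for all $\epsilon$ at once. To see this, fix a safe arm of mean $1/2$ on the first coordinate. On the other coordinates, place $K-1$ unit vectors with overlaps at most $\gamma=\sqrt{4\log K/(m-1)}$, as in construction (c). If all of them have mean zero, then $\epsilon=0$. If one has mean one and the others zero, then $\epsilon\le\gamma$.

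A learner with expected regret at most $(K-1)/8$ in the first case pulls some risky arm at most $1/4$ times in expectation. Raising the mean of that arm to one changes the law of the interaction by at most $1/4$ in total variation, by Pinsker's inequality. The arm is then never pulled with probability at least $1/2$, and the expected regret is at least $T/4$. For $m\approx\sqrt T$ and $K\approx T^{7/8}$, the two minimax rates are $\tO(T^{3/4})$ and $\tO(T^{31/32})$, so they cannot both be attained.

Our results have three limitations. First, the upper bounds depend on $\log K$, and we have not optimized the logarithmic factors, so they need not improve on \eqref{eq:cbrap} for exponentially many arms. Second, the lower bounds concern worst-case features with $LS\ge\sqrt m$. Smaller norms or a particular feature map may allow smaller regret. Third, the full rates are attained here only in exponential time. For oblivious environments, Theorem~\ref{thm:fast} matches $\Pob$ up to logarithmic factors when $\epsilon^2KT\le m$ or $\epsilon^2mT\le K$. We do not settle what polynomial time allows in the remaining range.

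\end{document}
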